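# Direct Preference Optimization with Persistent Rating Errors: Gains Beyond the Better Source and Matching Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

The rankings used by direct preference optimization (DPO) can be supplemented with rating gaps, which record by how much one response beats another. Viano et al. (2026) proved that a learner with both sources can match the guarantee of the better one. If the rater repeats its mistakes, that guarantee stalls at the rating error until the sample size is exponential in the reward range $R$. We determine how far it can be improved. We show that $N$ rankings remove, at a cost polynomial in $R$, every rating error that averages out among responses of similar quality. Only a *calibration error* remains. The resulting suboptimality rate is $N^{-1/4}$, even where neither source helps on its own. It is attained by the ML-RDPO loss once its variance parameter is inflated to order $\sqrt N$. We then prove a lower bound for all learners. Up to an exponentially large sample size, it matches the upper bound within a universal constant, jointly in the sample sizes, class size, coverage, reward range and rating quality.

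## 1 Introduction

Pairwise rankings are the standard feedback for aligning language models. Under the Bradley–Terry model they say little about the size of a large reward gap, because the better response almost always wins. For this reason, the usual guarantees for DPO (Rafailov et al., 2023) contain a factor exponential in the reward range $R$.

Viano et al. (2026) add rating gaps to the data and study two kinds of rater. The first is an arbitrary fixed function $\hat r$ whose gaps have mean squared error $\mathrm{Err}(\hat r)$. For a policy class $\Pi$ with concentrability $C^{\max}$, their Theorem 4.3 bounds the suboptimality of their algorithm RDPO by

$$
O\Big(\sqrt{C^{\max}\min\{\mathrm{Err}(\hat r),\ \mathrm{Err}_{\rm DPO}\}}\Big),\qquad \mathrm{Err}_{\rm DPO}\asymp \frac{R^2e^{4R}\log(|\Pi|/\delta)}{N}. \tag{1}
$$

The second rater reports the true gap plus fresh Gaussian noise. For this rater, their Theorem 4.4 gives a second algorithm, ML-RDPO, the rate $N^{-1/2}$ with no exponential factor.

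A rater can fall between these cases. A judge may be right on average about responses of a given quality, while always overrating the verbose ones and underrating the terse ones. Such errors are *persistent*: they depend on the response, so a policy can learn them. Only (1) applies, and it promises no progress below $\mathrm{Err}(\hat r)$ from polynomially many samples. We ask whether the minimum in (1) is the true limit.

**Theoretical Contributions.** Group the responses to each prompt into *tiers* by the integer part of their true reward. Let $\mathrm{Cal}(\hat r)\le\mathrm{Err}(\hat r)$ be the error that remains after averaging the rater's mistakes within each tier.

1. *The minimum can be beaten.* For any ratings in $[0,R]$, ML-RDPO with a different variance parameter has suboptimality
$$
O\bigg(\sqrt{C^{\max}\Big(\mathrm{Cal}(\hat r)+R^2\sqrt{\log(2|\Pi|/\delta)/N}\Big)}\bigg).
$$
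The algorithm does not need to know the tiers (Theorem 4.1).

2. *The improvement is optimal.* No learner can remove the calibration term or beat the rate $N^{-1/4}$ before $N$ is exponential in $R$. We obtain the minimax rate up to universal constants, also with small rating errors, fresh noise and missing ratings (Theorem 4.2 and Corollary 4.3).

3. *Both sources and the new tuning are needed.* In a two-prompt example, every ranking-only learner, every rating-only learner, and RDPO at every trust level have constant suboptimality, while ML-RDPO converges. We also show that the optimal rate for the reward error forces the $\sqrt N$ tuning (Section 6).

**Paper Organization.** Sections 2 and 3 describe the problem and the algorithms. Section 4 states the bounds, Section 5 discusses related work, Section 6 gives the examples, and Section 7 concludes. All proofs are in the appendices.

## 2 Preliminaries

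The prompt set $\mathcal X$ and response set $\mathcal A$ are finite, and prompts are drawn from $\nu_0$. The true reward $r^\star$ belongs to a known finite class $\mathcal R$ of functions $\mathcal X\times\mathcal A\to[0,R]$, with $R\ge1$. Given $\beta>0$ and a reference policy $\pi_{\rm ref}$ of full support, the objective is

$$
J_\beta(\pi;r)=\mathbb E_{x\sim\nu_0}\Big[\mathbb E_{a\sim\pi(\cdot|x)}r(x,a)-\beta\,\mathrm{KL}\big(\pi(\cdot|x)\,\|\,\pi_{\rm ref}(\cdot|x)\big)\Big].
$$

Its maximizer is $\pi_r\propto\pi_{\rm ref}\,e^{r/\beta}$. We set $\Pi=\{\pi_r:r\in\mathcal R\}$ and $\pi^\star=\pi_{r^\star}$. The suboptimality of any policy $\pi$ is

$$
\mathrm{SubOpt}(\pi)=J_\beta(\pi^\star;r^\star)-J_\beta(\pi;r^\star)=\beta\,\mathbb E_x\mathrm{KL}\big(\pi(\cdot|x)\,\|\,\pi^\star(\cdot|x)\big). \tag{2}
$$

Responses in the data come from a policy $\pi_{\rm data}$. As in Viano et al., coverage is measured by

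$$
C^{\max}=\max_{\pi\in\Pi}\ \mathbb E_x\sum_a\frac{\pi(a|x)^2}{\pi_{\rm data}(a|x)}.
$$

**Notation.** Write $\Delta_f(x,a,a')=f(x,a)-f(x,a')$. Expectations over prompts and responses take $x\sim\nu_0$ and independent $a,a'\sim\pi_{\rm data}(\cdot|x)$ unless stated otherwise. Let $\sigma$ be the sigmoid. The KL divergence and squared Hellinger distance between $\mathrm{Bern}(\sigma(s))$ and $\mathrm{Bern}(\sigma(s'))$ are denoted $\mathrm{kl}(s,s')$ and $h^2(s,s')$. Squared Hellinger distance always means $\int(\sqrt p-\sqrt q)^2$. Define

$$
\mathrm{Err}(r)=\mathbb E(\Delta_r-\Delta_{r^\star})^2,\qquad D(r)=\mathbb E\,\mathrm{kl}(\Delta_{r^\star},\Delta_r),\qquad H^2(r)=\mathbb E\,h^2(\Delta_{r^\star},\Delta_r).
$$

Thus $D(r)$ is the excess population DPO loss. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants only.

## 3 Alignment with Rankings and Persistent Rating Errors

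The data consist of $N$ i.i.d. triples $(x_i,a_i,a_i')$. Each has a ranking $z_i\sim\mathrm{Bern}(\sigma(\Delta_{r^\star}(x_i,a_i,a_i')))$, which names a winner $a_i^+$ and a loser $a_i^-$. The first $M\le N$ triples also have a rating gap

$$
y_i=\Delta_{\hat r}(x_i,a_i,a_i')+\eta_i,
$$

where the $\eta_i\sim\mathcal N(0,V)$ are independent noise. The function $\hat r$ is fixed and unknown, and need not lie in $\mathcal R$. Its *persistent error* $b=\hat r-r^\star$ satisfies $|b|\le B$ for some $B\le R$.

Taking $B=R$ allows every $\hat r$ with values in $[0,R]$. The two raters of Viano et al. correspond to $V=0$ and to $B=0$. Their setting with missing ratings corresponds to $M<N$.

### 3.1 The Calibration Error

The *tier* of a response is $\tau(x,a)=\lfloor r^\star(x,a)\rfloor$. For any function $f$, define its tier average by

$$
\bar f(x,a)=\mathbb E_{\tilde a\sim\pi_{\rm data}(\cdot|x)}\big[f(x,\tilde a)\mid\tau(x,\tilde a)=\tau(x,a)\big].
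$$

The *calibration error* of the ratings is $\mathrm{Cal}(\hat r)=\mathbb E\,\Delta_{\bar b}^2$. Unlike forecast calibration, it conditions on the true value rather than the reported one. By the law of total variance,

$$
\mathrm{Err}(\hat r)=\mathrm{Cal}(\hat r)+2\,\mathbb E(b-\bar b)^2 .
$$

However many responses a prompt has, $\mathrm{Cal}(\hat r)$ depends on at most $R+1$ averages of its errors. It can vanish while $\mathrm{Err}(\hat r)$ is of order $R^2$.

### 3.2 RDPO and ML-RDPO

We write the losses in terms of $r$. They are direct policy losses because $\Delta_r=\beta\Delta_{\log(\pi_r/\pi_{\rm ref})}$. DPO minimizes

$$
L_{\rm DPO}(r)=-\frac1N\sum_{i=1}^N\log\sigma\big(\Delta_r(x_i,a_i^+,a_i^-)\big).
$$

RDPO, parametrized so that it targets $J_\beta$, has a trust level $\alpha\in[0,1)$. It minimizes $L_{\rm DPO}\big((r-\alpha\hat r)/(1-\alpha)\big)$, with the gaps of the argument constrained to $[-R,R]$.

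ML-RDPO returns $\pi_{r_W}$, where

$$
r_W\in\arg\min_{r\in\mathcal R}\ L_{\rm DPO}(r)+\frac1{2WM}\sum_{i=1}^M\big(y_i-\Delta_r(x_i,a_i,a_i')\big)^2. \tag{3}
$$

For $M=N$, the analysis of Viano et al. takes $W$ to be the variance of the ratings. We leave $W$ free.

## 4 Theoretical results

### 4.1 Theoretical Guarantees for ML-RDPO

**Theorem 4.1.** *Let $\iota=\log(2|\mathcal R|/\delta)$ and $W>0$. With probability at least $1-\delta$,*

$$
\mathrm{Err}(r_W)\lesssim\min\Big\{\mathrm{Err}(\hat r),\ \mathrm{Cal}(\hat r)+\frac{B^2(1+B)R}{W}\Big\}+\frac{W\iota}{N}+\frac{(R^2+V)\iota}{M}. \tag{4}
$$

*In particular, if $B>0$ and $W=B\sqrt{(1+B)RN/\iota}$, then for every $\beta>0$,*

$$
\mathrm{SubOpt}(\pi_{r_W})\lesssim\sqrt{C^{\max}\bigg(\mathrm{Cal}(\hat r)+B\sqrt{\frac{(1+B)R\,\iota}{N}}+\frac{(R^2+V)\iota}{M}\bigg)}. \tag{5}
$$

The proof is in Appendix A.1. Its main step is an inequality with no exponential factor. For any $r$ with values in $[0,R]$, the error $u=r-r^\star$ satisfies

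$$
\mathbb E|u-\bar u|\le13\sqrt{R\,D(r)}. \tag{6}
$$

So the rankings determine the reward up to one offset per prompt and tier. The ratings are needed only for these offsets, and there only their tier averages matter.

**Acceleration.** Suppose $\mathrm{Cal}(\hat r)=0$, while $B$ and $\mathrm{Err}(\hat r)$ are of order one. Then (1) needs $e^{\Omega(R)}$ samples to certify a small suboptimality $\epsilon$. By (5), order $(C^{\max})^2R\iota/\epsilon^4$ rankings and $C^{\max}(R^2+V)\iota/\epsilon^2$ ratings suffice.

**Robustness.** The theorem does not assume calibration. The tuning uses neither $\mathrm{Cal}(\hat r)$ nor $\mathrm{Err}(\hat r)$ nor $\pi_{\rm data}$. With $B=R$, it uses no information about the accuracy of the rater.

> **Practical Take Away:** When rating errors are persistent, the weight on the rating loss should decrease like $1/\sqrt N$, rather than equal the inverse variance of the ratings.

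### 4.2 Lower Bounds for All Learners

Fix $R\ge8$, $C\ge4$, $V\ge0$, numbers $0\le\kappa\le\rho\le B\le R$, and integers $d\ge1$ and $1\le M\le N$. Consider all instances with

$$
|\mathcal R|\le2^d,\qquad C^{\max}\le C,\qquad |b|\le B,\qquad \mathrm{Err}(\hat r)\le\rho^2,\qquad \mathrm{Cal}(\hat r)\le\kappa^2 .
$$

Let $\mathfrak M_\beta$ be the minimax expected suboptimality over these instances. The learner knows everything except $r^\star$ and $\hat r$, and may output any policy. Since (1) and (5) hold uniformly in $\beta$, we compare them with $\mathfrak M=\sup_\beta\mathfrak M_\beta$. Define

$$
\mathcal E_{\rm bias}=\min\Big\{\rho^2,\ \kappa^2+B\sqrt{\tfrac{(1+B)Rd}{N}}\Big\},\qquad \mathcal E_{\rm noise}=\frac{(R^2+V)d}{M},
$$

$$
\Gamma=\min\big\{B,\sqrt{C\mathcal E_{\rm bias}}\big\}+\min\big\{R,\sqrt{C\mathcal E_{\rm noise}}\big\}.
$$

**Theorem 4.2.**

1. *If $N\le de^{R/2}$, then $\mathfrak M\gtrsim\Gamma$.*
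2. *For every $N$, $\ \mathfrak M\gtrsim\min\{\Gamma/R,\ \sqrt{Ce^Rd/N}\}$.*
3. *Let $\kappa=0$, $\rho=B$ and $N\le de^{2R}$. For every $\beta>0$, with $t=\min\{\beta,B,1/2\}$,*
$$
\mathfrak M_\beta\gtrsim\frac t\beta\min\Big\{t,\ \sqrt{Ct}\,\big(d/N\big)^{1/4}\Big\}.
$$
*This holds even if the learner is given the entire function $\hat r$.*

**Corollary 4.3.** *Suppose that $B=R$ or that $C\mathcal E_{\rm bias}\le B^2$. If $N\le de^{R/2}$, then*

$$
\mathfrak M\asymp\min\Big\{R,\ \sqrt{C(\mathcal E_{\rm bias}+\mathcal E_{\rm noise})}\Big\},
$$

*and ML-RDPO attains this rate. For every $N$, the better of the ML-RDPO and DPO guarantees is within a factor $O(R)$ of $\mathfrak M$.*

The proofs are in Appendices A.2 and A.3.

**Why the exponent is $1/4$.** In the hard instance the rater adds up two attributes, of which only one affects the true reward. The ratings are exactly calibrated whichever one it is. The attributes vary among strong responses of total probability $p$, which almost always beat the other responses. Hence a useful ranking needs two strong responses, an event of probability $p^2$. A mass $p\asymp N^{-1/2}$ therefore stays unresolved, and a policy with bounded concentrability can give it probability $\sqrt p$.

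**Comparison with Viano et al.** Taking $\kappa=\rho$ shows that the term $\mathrm{Err}(\hat r)$ in (1) cannot be improved without a finer measure of rating quality. Taking $B=0$ shows that the factor $R^2+V$ in their Theorem 4.4 is optimal. Neither of their bounds captures the regime in between. The term $R^2d/M$ is absent from (1) because the constraint in RDPO uses $\hat r$ on all pairs, including unobserved ones.

> **The Price of Persistence:** The exponential improvement survives when fresh noise is replaced by calibrated persistent errors. The sample complexity, however, rises from $\epsilon^{-2}$ to $\epsilon^{-4}$, and no algorithm avoids this.

## 5 Related Work

The closest work is Viano et al. (2026), from which we take the setting, both algorithms and the reduction from suboptimality to $\mathrm{Err}$. The rating term in (3) is the distillation loss of Fisch et al. (2024).

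Xu et al. (2020) use a ranking of the inputs to reduce regression to a one-dimensional isotonic problem. They convert a Kendall distance $\nu$ into a squared error $O(\sqrt\nu)$, which is the nearest analogue of (6) that we know. Their labels have fresh noise, so labels alone are consistent. Sun et al. (2024) and Chen et al. (2025) use the fact that Bradley–Terry comparisons are informative between responses of similar reward. Paes et al. (2026) observe that offsets between clusters of responses can be weakly identified. Inequality (6) quantifies these observations for every reward and data policy.

Ji et al. (2023) study ratings whose mean is a monotone function of the true reward. That bias is the same for equally good responses, whereas the errors we remove differ among them. Lee et al. (2026) analyze regression on reward differences, which cancels errors that depend only on the prompt. Zhang et al. (2025) and Fageot et al. (2026) report benefits from combining comparisons with scores in other models.

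Lower bounds for learning from rankings alone appear in Zhao et al. (2024) and Kim et al. (2026). Our concentration arguments, our use of Assouad's method (Tsybakov, 2009), and the two-response constructions for $\kappa^2$ and $\mathcal E_{\rm noise}$ are standard. To our knowledge, the calibration guarantee, inequality (6) and the matching $N^{-1/4}$ lower bound are new.

## 6 Examples

In this section $V=0$, $M=N$, and $N_0$ is a large universal constant. The proofs are in Appendix A.4.

**An example where both sources are needed.** Take $\beta=1$ and two equally likely prompts, each with two responses sampled uniformly.

- At the first prompt, the rewards are $(R-1,0)$ or $(R-2,0)$. The ratings are exact, and $\pi_{\rm ref}$ has log-odds $-R$ for the first response.
- At the second prompt, the rewards are $(\frac34,\frac14)$ or $(\frac14,\frac34)$. Both ratings are $\frac12$, and $\pi_{\rm ref}$ is uniform.

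All four instances have $\mathrm{Cal}(\hat r)=0$, $\mathrm{Err}(\hat r)=1/16$ and $C^{\max}\le2$. We run RDPO and ML-RDPO over all rewards with values in $[0,R]$, so the realizability assumption of Viano et al. holds.

**Proposition 6.1.** *Let $N_0\le N\le e^R/100$. Every learner that ignores the ratings, or ignores the rankings, has expected suboptimality $\Omega(1)$ on one of the four instances. On each instance, with probability at least $0.9$, RDPO has suboptimality $\Omega(1)$ for all $\alpha$ simultaneously, while ML-RDPO with $W=\sqrt N$ has suboptimality $O(1/N)$.*

**Examples that force the tuning.** Both terms involving $W$ in (4) are necessary. Up to factors of $R$, a worst-case reward error of order $N^{-1/2}$ therefore requires $W$ of order $\sqrt N$.

**Proposition 6.2.** *Let $N_0\le N\le e^{R-2}$ and $W\ge1$. There is an instance with $|\mathcal R|=2$, $|b|\le1$ and $\mathrm{Cal}(\hat r)=0$ on which*

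$$
\mathbb E\,\mathrm{Err}(r_W)\gtrsim\min\{1,\ 1/W+W/N\}.
$$

## 7 Conclusions

Rankings and ratings can correct different errors: rankings fix the reward within tiers, and ratings fix the offsets between them. This replaces the rating error in (1) by the calibration error, at a rate $N^{-1/4}$ that cannot be improved in general.

Three limitations remain. Calibration is measured within each prompt, so the gain requires several responses per tier. The match up to constants is for the worst case over $\beta$ and $\pi_{\rm ref}$, and faster rates may hold when $\pi_{\rm ref}=\pi_{\rm data}$ and $\beta$ is small. Finally, for $N>de^{R/2}$ our bounds can differ by a factor $R$.

## A Omitted Proofs

### A.1 Proof of Theorem 4.1 (ML-RDPO guarantees)

Write $u=r_W-r^\star$, $\mathcal E=\mathrm{Err}(r_W)$ and $H=H(r_W)$. The loss (3) at $r_W$ is at most its value at $r^\star$. Apply both bounds of Lemma B.2 to this inequality and multiply by $4W$. With probability at least $1-\delta$,

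$$
\mathcal E+4WH^2\le4\,\mathbb E[\Delta_u\Delta_b]+\frac{8W\iota}N+\frac{160(R^2+V)\iota}M. \tag{7}
$$

Since $4\,\mathbb E[\Delta_u\Delta_b]\le\mathcal E/4+16\,\mathrm{Err}(\hat r)$, we obtain (4) with the first entry of the minimum. This also settles the case $B=0$.

For $B>0$, we split the cross term. Tier averaging is an orthogonal projection, and $b-\bar b$ has mean zero at each prompt. Therefore

$$
\mathbb E[\Delta_u\Delta_{b-\bar b}]=2\,\mathbb E[u(b-\bar b)]=2\,\mathbb E[(u-\bar u)b]\le2B\,\mathbb E|u-\bar u|.
$$

Cauchy–Schwarz gives $\mathbb E[\Delta_u\Delta_{\bar b}]\le\sqrt{\mathcal E\,\mathrm{Cal}(\hat r)}$. Applying Lemma A.1 below with $A=64B$, we get

$$
\begin{aligned}
4\,\mathbb E[\Delta_u\Delta_b]&\le4\sqrt{\mathcal E\,\mathrm{Cal}(\hat r)}+152B\sqrt{R(1+64B)}\,H+\frac{\mathcal E}4\\
&\le\frac{\mathcal E}2+16\,\mathrm{Cal}(\hat r)+4WH^2+\frac{1444B^2R(1+64B)}W .
\end{aligned}
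$$

Substituting into (7) cancels $4WH^2$ and proves (4). Lemma B.3 then gives (5). ∎

**Lemma A.1 (Rankings determine the reward within tiers).** *Let $r$ take values in $[0,R]$, and put $u=r-r^\star$. Then (6) holds. Moreover, for every $A>0$,*

$$
\mathbb E|u-\bar u|\le19\sqrt{R(1+A)}\,H(r)+\frac{2\,\mathrm{Err}(r)}A .
$$

*Proof.* By concavity of the square root, it suffices to treat one prompt, which we drop from the notation.

**Step 1: a random interval.** Draw $a\sim\pi_{\rm data}$. Then draw $\tilde a$ from $\pi_{\rm data}$ conditioned on the tier of $a$. Both have marginal law $\pi_{\rm data}$, and Jensen's inequality gives

$$
\mathbb E|u-\bar u|\le\mathbb E|u(a)-u(\tilde a)|.
$$

Let $m=\mathbb Eu$, let $U=\max\{|u(a)-m|,|u(\tilde a)-m|\}$, and let $G$ be the event $U\le A$. Outside $G$ we have $|u(a)-u(\tilde a)|\le2U\le2U^2/A$. Since $\mathbb EU^2\le2\,\mathrm{Var}(u)=\mathrm{Err}(r)$, the complement of $G$ contributes at most $2\,\mathrm{Err}(r)/A$.

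Put $T=\tau+u=r-(r^\star-\tau)$, which takes values in $(-1,R]$. On $G$, let $I$ be the interval with endpoints $T(a)$ and $T(\tilde a)$. Otherwise let $I$ be empty. Its length is $|I|=|u(a)-u(\tilde a)|\mathbf 1_G$, so it remains to bound $\mathbb E|I|$.

Take an independent copy $(a',\tilde a',I')$ and define

$$
Q=\mathbb E\int_I\int_{I'}\sigma'(w-w')\,dw'\,dw .
$$

**Step 2: a lower bound on $Q$.** Partition $(-1,\lceil R\rceil]$ into at most $3R$ unit intervals $J$. If $w,w'\in J$, then $\sigma'(w-w')\ge\sigma'(1)$. By independence and Cauchy–Schwarz,

$$
Q\ge\sigma'(1)\sum_J\big(\mathbb E|I\cap J|\big)^2\ge\frac{\sigma'(1)}{3R}\big(\mathbb E|I|\big)^2. \tag{8}
$$

**Step 3: an upper bound on $Q$.** Suppose $I=[w_0,w_1]$ and $I'=[w_0',w_1']$ are nonempty. Let $j=\tau(a)-\tau(a')$ and $F(s)=\mathrm{kl}(j,s)$. Then $F\ge0$ and $F''=\sigma'$, so

$$
\begin{aligned}
\int_I\int_{I'}\sigma'(w-w')\,dw'\,dw&=F(w_1-w_0')+F(w_0-w_1')-F(w_0-w_0')-F(w_1-w_1')\\
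&\le\sum_{o\in\{a,\tilde a\}}\ \sum_{o'\in\{a',\tilde a'\}}\mathrm{kl}\big(j,\ j+\Delta_u(o,o')\big),
\end{aligned}
$$

where the four pairs are counted with multiplicity. Taylor's formula gives

$$
\mathrm{kl}(s,s+g)=g^2\int_0^1(1-\xi)\,\sigma'(s+\xi g)\,d\xi .
$$

Also $|(\log\sigma')'|\le1$ and $|j-\Delta_{r^\star}(o,o')|<1$. Hence each summand is at most $e\cdot\mathrm{kl}(\Delta_{r^\star}(o,o'),\Delta_r(o,o'))$.

Each pair $(o,o')$ has law $\pi_{\rm data}\otimes\pi_{\rm data}$, so $Q\le4eD(r)$. Taking $A=\infty$ and using (8) proves (6), since $12e/\sigma'(1)<13^2$.

For finite $A$, all four pairs satisfy $|\Delta_u|\le2A$ whenever both intervals are nonempty. Lemma B.1(a) then gives $Q\le8e(1+A)H^2(r)$. Together with (8) and $24e/\sigma'(1)<19^2$, this proves the second claim. ∎

### A.2 Proof of Theorem 4.2 (lower bounds)

We use three families of instances with a common form. There are $d$ equally likely prompts. The responses are $a_0$ and a finite set $S$. The data policy gives mass $1-p$ to $a_0$ and spreads mass $p\in(0,1/2]$ uniformly on $S$. The reward class is

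$$
r_\theta(x,a)=c(a)+\theta_x\,t\,v(a),\qquad\theta\in\{\pm1\}^d .
$$

Here $t>0$ and $c(a_0)=v(a_0)=0$. The function $v$ takes values in $\{0,\pm1\}$ and is nonzero on at least half of $S$. The ratings at $x$ depend on $\theta$ at most through $\theta_x$.

Let $h^2_{\rm rank}$ be the squared Hellinger distance between the laws of one ranking at $x$ under $\theta_x=1$ and $\theta_x=-1$, averaged over the response pair. Define $h^2_{\rm rat}$ likewise for one rating gap.

**Lemma A.2.** *Suppose $\beta\ge t$ and $Nh^2_{\rm rank}+Mh^2_{\rm rat}\le d/4$. There is a reference policy for which $C^{\max}\le C$ and every learner satisfies*

$$
\max_\theta\ \mathbb E_\theta\,\mathrm{SubOpt}\ge\frac{t^2}{384\beta}\min\{1,\sqrt{Cp}\}.
$$

*Proof.* Let $q=\min\{1,\sqrt{Cp}\}/12$ and $\gamma=t/\beta\le1$. Let $\pi_0$ give mass $1-q$ to $a_0$ and spread mass $q$ uniformly on $S$. Choose $\pi_{\rm ref}\propto\pi_0e^{-c/\beta}$.

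At a prompt with $\theta_x=\pm1$, the optimal policy is $\pi_\pm=\pi_0e^{\pm\gamma v}/Z_\pm$, where $Z_\pm$ normalizes. Since $\pi_\pm\le e^2\pi_0$,

$$
C^{\max}\le\frac1{1-p}+\frac{e^4q^2}p\le2+\frac C2\le C .
$$

For any distribution $\pi$ on responses,

$$
\mathrm{KL}(\pi\|\pi_+)+\mathrm{KL}(\pi\|\pi_-)=2\,\mathrm{KL}(\pi\|\pi_0)+\log(Z_+Z_-)\ge\gamma^2q/8. \tag{9}
$$

The last step uses

$$
Z_+Z_-=\mathbb E_{a,a'\sim\pi_0}\cosh\big(\gamma(v(a)-v(a'))\big)\ge1+\gamma^2q(1-q)/2\ge1+\gamma^2q/4 .
$$

Now let two parameters differ only at $x$. Squared Hellinger distance is subadditive over independent observations, and $x$ has probability $1/d$. So the two dataset laws have squared Hellinger distance at most $(Nh^2_{\rm rank}+Mh^2_{\rm rat})/d\le1/4$. Their total variation distance is thus at most $1/2$.

Integrate (9) against the minimum of these two laws. The two expected KL losses at $x$ then sum to at least $\gamma^2q/16$. Averaging over $x$ and $\theta$ and using (2) gives expected suboptimality at least $\beta\gamma^2q/32$. ∎

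Fix $k\in[4,R]$ and $0<t\le k/8$. Put

$$
t_1=\min\{t,1\},\qquad p_0=\frac{e^{R-k}d}{Nt_1^2}.
$$

In all three families $\hat r(x,a_0)=0$, and the rewards on $S$ lie in $[R-k,R]$. Changing $\theta_x$ changes any gap by at most $4t$. By Lemma B.1(b), pairs containing $a_0$ contribute at most

$$
8Np\,t_1^2e^{k-R}=8dp/p_0 \tag{10}
$$

to $Nh^2_{\rm rank}$. Family $j$ has a target value $E_j$ and uses

$$
p=\tfrac1{100}\min\{1,\ p_0,\ E_j/t^2\}.
$$

Thus (10) is at most $0.08d$. A family with $E_j=0$ is not needed.

**Family 1 (calibrated persistent errors).** Assume $t\le B$. Let $K=\lfloor k/(2+4t)\rfloor$, which is at least $1$ and at least $k/(8(1+t))$. Let $S=\{1,\dots,K\}\times\{\pm1\}^2$ and $m_i=R-(1+2t)i$. For $a=(i,s_1,s_2)$, set

$$
\hat r(x,a)=m_i+t(s_1+s_2),\qquad r_\theta(x,a)=\begin{cases}m_i+ts_1&\text{if }\theta_x=1,\\ m_i+ts_2&\text{if }\theta_x=-1.\end{cases}
$$

This has the common form, with $c=m_i+t(s_1+s_2)/2$ and $v=(s_1-s_2)/2$. All these values lie in $[R-k,R]$, because $m_K\ge R-k/2$ and $2t\le k/4$.

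On $S$, the error $b$ is $t$ times the sign that the true reward ignores. That sign is uniform given the true reward. Hence

$$
\mathrm{Cal}(\hat r)=0,\qquad |b|\le t,\qquad \mathrm{Err}(\hat r)=2pt^2 .
$$

The function $\hat r$ does not depend on $\theta$. So $h^2_{\rm rat}=0$, and revealing $\hat r$ gives no information.

Consider responses in groups $i$ and $i'$. Both possible gaps are within $2t$ of $m_i-m_{i'}$, so the segment joining them is at distance at least $|i-i'|$ from zero. By Lemma B.1(b), pairs inside $S$ contribute to $Nh^2_{\rm rank}$ at most

$$
4Nt_1^2\Big(\frac pK\Big)^2\sum_{i,i'}e^{-|i-i'|}\le\frac{12Nt_1^2p^2}K. \tag{11}
$$

Choose

$$
E_1=\min\Big\{\rho^2,\ \frac{t^2}{t_1}\sqrt{\frac{Kd}N}\Big\}\gtrsim\min\Big\{\rho^2,\ t\sqrt{\frac{(1+t)kd}N}\Big\},
$$

where we used $t^2/t_1\ge t(1+t)/2$. Then (11) is at most $0.0012d$, and $\mathrm{Err}(\hat r)\le\rho^2$.

**Family 2 (miscalibration).** Assume $t\le B$. Take $S=\{a_1\}$, $c(a_1)=R-t$, $v(a_1)=1$ and $\hat r=c$. Again $h^2_{\rm rat}=0$ and $|b|\le t$. With $E_2=\kappa^2$, we have $\mathrm{Cal}(\hat r)\le\mathrm{Err}(\hat r)\le2pt^2\le\kappa^2\le\rho^2$. Only pairs containing $a_0$ contribute to $h^2_{\rm rank}$.

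**Family 3 (finitely many ratings).** Use the rewards of Family 2 with $\hat r=r_\theta$. Then $b=0$, and $t$ need not be at most $B$. The Hellinger formula for Gaussians gives

$$
h^2_{\rm rat}\le4p\big(1-e^{-t^2/(2V)}\big)\le2p\min\{2,t^2/V\}\le\frac{6pt^2}{t^2+V},
$$

and the final bound also holds for $V=0$. With $E_3=(t^2+V)d/M$, we get $Mh^2_{\rm rat}\le0.06d$.

Each family is admissible and satisfies the hypothesis of Lemma A.2. For every $\beta\ge t$, it follows that

$$
\mathfrak M_\beta\gtrsim\frac t\beta\min\Big\{t,\ \sqrt{Ct^2p_0},\ \sqrt{CE_j}\Big\}. \tag{12}
$$

**Part 1.** Take $k=R/2$, so that $p_0\ge1$. Use $\beta=t=B/16$ in Families 1 and 2, and $\beta=t=R/16$ in Family 3. Then $\max\{E_1,E_2\}\gtrsim\mathcal E_{\rm bias}$ and $E_3\gtrsim\mathcal E_{\rm noise}$. The largest of the three bounds (12) is at least a constant times $\Gamma$.

**Part 2.** Take $k=4$. Use $\beta=t=\min\{B,1/2\}$ in Families 1 and 2, and $\beta=t=1/2$ in Family 3. In all three, $t^2p_0=e^{R-4}d/N$. In the first two, $B\le2Rt$ and $B\sqrt{(1+B)R}\le3R^2t$, so $\max\{E_1,E_2\}\gtrsim\mathcal E_{\rm bias}/R^2$. Also $E_3\gtrsim\mathcal E_{\rm noise}/R^2$. The claim follows from (12).

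**Part 3.** Use Family 1 with $k=4$ and $t=\min\{\beta,B,1/2\}$. We have $\rho\ge t$, and $N\le de^{2R}$ implies $t^2p_0\gtrsim\sqrt{d/N}$. So (12) gives the stated bound. ∎

### A.3 Proof of Corollary 4.3

For fixed $W$, the right side of (4) is affine in $\log(1/\delta)$. Integrating the tail shows that (4) holds in expectation with $d$ in place of $\iota$. Take $W=1$ if $\mathcal E_{\rm bias}=\rho^2$, and $W=B\sqrt{(1+B)RN/d}$ otherwise. Then $\mathbb E\,\mathrm{Err}(r_W)\lesssim\mathcal E_{\rm bias}+\mathcal E_{\rm noise}$.

Lemma B.3 and Jensen's inequality give the upper bound in the corollary. Under either hypothesis this bound is of order $\Gamma$, so Part 1 of Theorem 4.2 matches it.

For the DPO minimizer $r$, Lemmas B.1(c) and B.2 give $\mathrm{Err}(r)\le64e^RH^2(r)\le128e^R\iota/N$ with probability at least $1-\delta$. Its expected suboptimality is therefore $O(\sqrt{Ce^Rd/N})$. Part 2 of Theorem 4.2 proves the last claim. ∎

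### A.4 Proofs for Section 6

*Proof of Proposition 6.1.* Describe a policy by its implicit reward gaps $g_1,g_2$, so that its log-odds are $g_1-R$ and $g_2$. Let $g_1^\star,g_2^\star$ be the true gaps. The optimal log-odds lie in $[-2,\frac12]$. By (2), an error of at least $1/4$ in either gap costs $\Omega(1)$, and errors of at most $\epsilon$ in both cost $O(\epsilon^2)$.

A rating-only learner sees the same data law under the two values of $g_2^\star$. For a ranking-only learner, the laws under the two values of $g_1^\star$ have total variation distance at most $Ne^{2-R}/4<0.02$. In both cases the two values differ by $1$. So on one instance the error is at least $1/2$ with probability at least $0.49$.

With probability at least $0.9$, the following three events hold:

- Each prompt has at least $N/8$ comparisons of distinct responses.
- The better response wins all such comparisons at the first prompt.
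- The empirical win rate $\hat p$ at the second prompt is within $O(N^{-1/2})$ of $\sigma(g_2^\star)$.

On this event, the DPO gaps over $[-R,R]$ satisfy $\tilde g_1=R$ and $|\tilde g_2|\le1$. RDPO returns $g_1=(1-\alpha)R+\alpha g_1^\star$ and $g_2=(1-\alpha)\tilde g_2$. Its errors are at least $1-\alpha$ and $\frac12-(1-\alpha)$, so one of them is at least $1/4$.

For ML-RDPO, first-order optimality gives $0\le g_1-g_1^\star\le W\sigma(-g_1^\star)=O(W/N)$ and $\sigma(g_2)+g_2/W=\hat p$. The solution $g_2$ lies between $0$ and $\tilde g_2$, so $|g_2-g_2^\star|=O(1/W+N^{-1/2})$. Both errors are $O(N^{-1/2})$ when $W=\sqrt N$. ∎

*Proof of Proposition 6.2.* We compare values of the loss (3) multiplied by $N$.

**Case $W\le\sqrt N$.** Use one prompt and $p=1/(200W)$. A response $a_0$ has mass $1-p$, reward $0$ and rating $0$. Two other responses have mass $p/2$ each, reward $R-1$, and ratings $R$ and $R-2$. Let $\mathcal R=\{r^\star,\hat r\}$.

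Since $Np\ge\sqrt{N_0}/200$ is large, with probability at least $3/4$ there are at least $Np$ pairs containing $a_0$ exactly once. The rating term then favors $\hat r$ by at least $Np/(2W)=100Np^2$.

The ranking term favors $r^\star$ by at most $2$ on each pair without $a_0$. On a pair containing $a_0$ once, it does so by at most $1$ if $a_0$ wins, which has probability at most $1/N$. Otherwise it does so by at most $e^{2-R}\le1/N$. The sum of these bounds has mean at most $2Np^2+4p\le6Np^2$.

By Markov's inequality, $r_W=\hat r$ with probability at least $1/2$. Its error is $2p\gtrsim1/W\ge W/N$.

**Case $W>\sqrt N$.** Use two prompts of probabilities $1-1/N$ and $1/N$. Each has two uniformly sampled responses and exact ratings. The true gaps are $(R-1,0)$. The other reward in $\mathcal R$ has gaps $(R-1+t,1)$, where $t=\frac12\min\{1,\sqrt{W/N}\}$.

With probability $\Omega(1)$, the worse response never wins at the first prompt, and the second prompt appears exactly once, with its first response beating its second. The ranking term then favors the wrong reward by at least $\log(2\sigma(1))>1/3$. The rating term penalizes it by at most $(Nt^2+1)/(2W)\le1/4$. So it is selected, and its error is at least $t^2/4$. ∎

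## B Technical Lemmas

These facts are standard, and we prove them in the form used above. Part (a) of the first lemma is a comparison of the type in Birgé and Massart (1998).

**Lemma B.1.**

*(a) $\mathrm{kl}(s,s')\le(2+|s-s'|)\,h^2(s,s')$.*

*(b) If $|s-s'|\le4t$ and the segment joining $s$ and $s'$ is at distance at least $L$ from zero, then $h^2(s,s')\le4\min\{t,1\}^2e^{-L}$.*

*(c) If $s,s'\in[-R,R]$, then $(s-s')^2\le64e^Rh^2(s,s')$.*

*Proof.* For (a), we claim that for $w>0$,

$$
2w^2\log w-w^2+1\le\big(2+2\max\{\log w,0\}\big)(w-1)^2 .
$$

The right side minus the left vanishes, with its derivative, at $w=1$. Its second derivative is $-4\log w\ge0$ for $w<1$ and $6-4/w-2/w^2\ge0$ for $w>1$. This proves the claim. Let $w^2$ be the likelihood ratio of $\mathrm{Bern}(\sigma(s))$ to $\mathrm{Bern}(\sigma(s'))$, and average under the latter. The ratio is at most $e^{|s-s'|}$ because $\log\sigma$ is 1-Lipschitz.

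For (b) and (c), let $\phi=\arcsin\sqrt\sigma$ and $\omega=|\phi(s)-\phi(s')|\le\pi/2$. Then $h(s,s')=2\sin(\omega/2)\in[\omega/2,\omega]$. Moreover, $\phi'(y)=\frac12\sqrt{\sigma'(y)}$ lies between $\frac14e^{-|y|/2}$ and $\frac12e^{-|y|/2}$. Integrating gives $\omega\le2\min\{t,1\}e^{-L/2}$ in (b), and $\omega\ge\frac14e^{-R/2}|s-s'|$ in (c). ∎

**Lemma B.2 (Concentration).** *With probability at least $1-\delta$, every $r\in\mathcal R$, with $u=r-r^\star$, satisfies*

$$
L_{\rm DPO}(r)-L_{\rm DPO}(r^\star)\ge H^2(r)-\frac{2\iota}N,
$$

$$
\frac1M\sum_{i=1}^M\Big[(y_i-\Delta_r^i)^2-(y_i-\Delta^i_{r^\star})^2\Big]\ge\frac{\mathrm{Err}(r)}2-2\,\mathbb E[\Delta_u\Delta_b]-\frac{80(R^2+V)\iota}M,
$$

*where $\Delta^i_r=\Delta_r(x_i,a_i,a_i')$.*

*Proof.* Let $Z$ be the excess log loss of $r$ on one ranking. Then $\mathbb Ee^{-Z/2}=1-H^2(r)/2\le e^{-H^2(r)/2}$. By independence and Markov's inequality, the first bound fails with probability at most $e^{-\iota}$.

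Put $g=\Delta_u$ and $Y_0=g(g-2\Delta_b)$. The excess squared loss on one rating is $Y=Y_0-2g\eta$. We have $|g|\le2R$ and $|Y_0|\le6R|g|$. Let $\lambda=1/(80(R^2+V))$. Integrating out $\eta$ gives $\mathbb Ee^{-\lambda Y}=\mathbb Ee^X$, where

$$
X=-\lambda Y_0+2\lambda^2Vg^2,\qquad|X|\le6.05\,\lambda R|g|\le1 .
$$

Using $e^X\le1+X+X^2$, we obtain

$$
\mathbb Ee^{-\lambda Y}\le1-\lambda\,\mathbb EY_0+\lambda^2(2V+37R^2)\,\mathbb Eg^2\le\exp\Big(-\lambda\big(\mathbb EY_0-\tfrac12\mathbb Eg^2\big)\Big).
$$

So the second bound also fails with probability at most $e^{-\iota}$. A union bound over both inequalities and all $r\in\mathcal R$ finishes the proof. ∎

**Lemma B.3 (Change of measure, as in Viano et al.).** *For $r\in\mathcal R$,*

$$
\mathrm{SubOpt}(\pi_r)\le\min\big\{2R,\ \sqrt{2C^{\max}\,\mathrm{Err}(r)}\big\}.
$$

*Proof.* Let $u=r-r^\star$. Since $\pi_r$ maximizes $J_\beta(\cdot\,;r)$,

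$$
\mathrm{SubOpt}(\pi_r)\le\mathbb E_x\sum_a\big(\pi_r(a|x)-\pi^\star(a|x)\big)u(x,a)\le2R .
$$

The middle expression is unchanged if we subtract from $u$ its $\pi_{\rm data}$-mean at each prompt. The centered function has second moment $\mathrm{Err}(r)/2$. By Cauchy–Schwarz, each of the two policies then contributes at most $\sqrt{C^{\max}\mathrm{Err}(r)/2}$. ∎
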